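# The Stability of the Metropolis Map and Its Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolis–Hastings algorithm is an $L^1$ projection onto reversible Markov chains, with Lipschitz constant 2. Among all maps that enforce a given stationary distribution and leave its reversible chains unchanged, we show that the smallest constant attainable on every finite state space is $3/2$. In the uniform total variation metric, such maps cannot have any modulus of continuity independent of the state space.

## 1. INTRODUCTION

Let $\pi$ be a positive probability distribution on a set $\mathbf X$ with $n\ge2$ points. To sample from $\pi$, one usually starts with a convenient Markov chain $K$ and repairs it so that $\pi$ becomes stationary. The standard repair, due to Metropolis et al. (1953) and Hastings (1970), is

$$M(K)(x,y)=\min\Big(K(x,y),\frac{\pi(y)}{\pi(x)}K(y,x)\Big),\qquad x\ne y.\tag{1.1}$$

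Here and below, diagonal entries are chosen to make the rows sum to 1. The chain $M(K)$ belongs to the convex set $R(\pi)$ of $\pi$-reversible chains. Billera and Diaconis (2001) proved that it is a nearest point of $R(\pi)$ to $K$ in the metric

$$d(K,K')=\sum_x\sum_{y\ne x}\pi(x)\,|K(x,y)-K'(x,y)|.\tag{1.2}$$

The base chain is often tuned during a run or replaced by an approximation. One would then like a small change in $K$ to produce a small change in the sampler. The geometry offers some hope, since Euclidean projection onto a convex set never increases distances. But $d$ is not Euclidean, and $M$ can double distances. How stable can a repair be?

To allow a wide field of competitors, call a map $P$ on stochastic matrices a *correction* if $\pi$ is stationary for every $P(K)$ and $P(N)=N$ for every $N\in R(\pi)$. A correction may use all of $K$ and $\pi$. It may create new moves, and its output need not be reversible.

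Earlier geometric work concerns the location of nearest points. Diaconis and Miclo (2009) and Choi and Huang (2020) treat continuous time. Nielsen and Weber (2015), Gillis and Van Dooren (2024) and Cipolla et al. (2026) compute nearest reversible or stationary chains. Continuity questions arise in adaptive Monte Carlo, where the condition of Roberts and Rosenthal (2007) asks that successive samplers become close in total variation, uniformly in the starting state. The closest earlier results that we know are those of Łatuszyński and Rosenthal (2010, Lemma 6.4 and Example 6.5). In this uniform metric they prove a Lipschitz bound for $M$ on symmetric base chains. They also show by example that, in general, close base chains need not give close Metropolis chains. Their results concern the single map $M$ and do not say whether another method could do better.

This paper gives bounds for all corrections. In the metric $d$, the best Lipschitz constant tends to $3/2$ as $n\to\infty$, whatever the target $\pi$. The bound $3/2$ is achieved by taking a Metropolis step three times out of four and an "informed" step the fourth time. We also find the limiting trade-off between stability and closeness to $K$.

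For stronger metrics the answer is different. Replace the average over $x$ in (1.2) by an $L^p(\pi)$ norm. For $p<\infty$, the map $M$ is then Hölder continuous with exponent $1/p$, and no corrections have a better exponent with constants independent of the state space. For $p=\infty$, they have no such modulus of continuity at all. The defect found by Łatuszyński and Rosenthal therefore cannot be removed by any correction defined for all base chains.

Two examples show what is involved. With two states, a chain is described by the numbers $a=\pi(0)K(0,1)$ and $b=\pi(1)K(1,0)$, and $d$ is the $\ell^1$ distance in the $(a,b)$ plane. The Metropolis map replaces both numbers by their minimum, so a change in the smaller one is felt twice. Replacing both by $\min((a+b)/2,\pi(0),\pi(1))$ instead gives Lipschitz constant 1. With more states, raising one entry can overfill a row, and other entries must then be lowered.

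For the second example, let $\pi$ be uniform and $K(x,y)=1/n$. Choose a state $o$, and let every other state hold instead of proposing $o$. No row moves by more than $1/n$ in total variation, yet the new Metropolis chain can never leave $o$.

Section 2 states the result for $d$ and proves the lower bounds. Section 3 derives the algorithms that meet them. Section 4 treats stronger metrics, and Section 5 gives exact statements for spaces without atoms.

## 2. THE BEST LIPSCHITZ CONSTANT

We work with arrays $v(x,y)$ indexed by ordered pairs of distinct states. Write $v(x,\cdot)$ and $v(\cdot,x)$ for the row and column sums, $v^T$ for the transpose and $\|v\|=\sum|v(x,y)|$. Let $e_{xy}$ be the array with a single 1, in position $(x,y)$, and put $[xy]=e_{xy}+e_{yx}$.

In this section and the next, a chain $K$ is identified with its *flow* $q(x,y)=\pi(x)K(x,y)$. The flows are exactly the nonnegative arrays with $q(x,\cdot)\le\pi(x)$, and $d(q,q')=\|q-q'\|$. A flow is reversible when it is symmetric. It has $\pi$ as a stationary distribution when

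$$q(\cdot,x)=q(x,\cdot)\le\pi(x)\qquad\text{for all }x.\tag{2.1}$$

The theorem of Billera and Diaconis gives $d(q,R(\pi))=\frac12\|q-q^T\|$.

For a correction $P$, let $L(P)$ and $A(P)$ be the least constants, possibly infinite, such that

$$\|P(q)-P(q')\|\le L(P)\|q-q'\|,\qquad \|q-P(q)\|\le A(P)\,d(q,R(\pi))$$

for all flows $q,q'$. Thus $L$ measures stability, $A$ measures closeness to the base chain, and $A(M)=1$.

**THEOREM 1.** *Let $\pi$ be any positive probability distribution on $n\ge3$ points.*

(a) *For each $0\le\theta\le\frac14$ there is a correction $P_\theta$, with values in $R(\pi)$, such that*
$$A(P_\theta)\le1+2\theta,\qquad L(P_\theta)\le2-2\theta.$$
*For $\theta=0$ this is the Metropolis map.*

(b) *Every correction satisfies $A(P)\ge1$ and*
$$L(P)\ge2-\frac{n-1}{n-2}\,\big(A(P)-1\big).$$

(c) *Every correction satisfies*
$$L(P)\ge\frac32-\frac8{\sqrt n}.$$

**REMARK 2.1.** As $n\to\infty$, the upper and lower bounds meet in the region

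$$A\ge1,\qquad L\ge\tfrac32,\qquad A+L\ge3.\tag{2.2}$$

Its two corners are $(A,L)=(1,2)$, given by $M$, and $(\frac32,\frac32)$, given by $P_{1/4}$. Nearest points in the metric $d$ are usually not unique. Part (b) shows that no way of choosing them is more stable than (1.1).

**REMARK 2.2.** Rejecting moves cannot give a constant below 2. Suppose $P(q)\le q$ for all $q$, and take $\delta>0$ small. Then $P$ fixes $\delta[xy]$, while (2.1) forces it to send $\delta e_{xy}$ to zero.

**REMARK 2.3.** Part (c) is informative only for large $n$, but $L(P)\le1$ is already impossible for $n\ge4$. Take a state $o$ of least mass, three other states $1,2,3$, and $\delta=\pi(o)/2$. Put

$$N_j=\delta\big([o1]+[o2]+[o3]-[oj]\big),\qquad q=N_1+\delta e_{1o}.$$

For $j=2,3$ we have $\|q-N_1\|=\delta$, $\|q-N_j\|=3\delta$ and $\|N_1-N_j\|=4\delta$. If $L(P)\le1$, equality in the triangle inequality places $P(q)$ entrywise between $N_1$ and $N_j$, for both $j$. Hence $P(q)$ can differ from $N_1$ only at $(o,1)$ and $(1,o)$. Row $o$ and column $o$ of $N_1$ are already full, so $P(q)=N_1$. This contradicts $\|P(q)-N_2\|\le3\delta$.

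**REMARK 2.4.** In continuous time there is no bound on row sums. Then $(q+q^T)/2$ is a nearest reversible point (Choi and Huang, 2020), and it depends on $q$ with Lipschitz constant 1. The constant $3/2$ is thus the cost of keeping the matrix stochastic.

**PROOF OF THEOREM 1.** Part (a) is Proposition 3.1 below. Write $A=A(P)$ and $L=L(P)$.

For (b), we may assume $A<\infty$. Let $o$ be a state of least mass and set $\delta=\pi(o)/(n-2)$. For $i\ne o$, the array

$$q_i=\delta\Big(\sum_{z\ne o}[oz]-e_{oi}\Big)$$

is a flow at distance $\delta$ from $R(\pi)$. Put $F_i=P(q_i)/\delta$, $a_i=F_i(o,i)$, $b_i=F_i(i,o)$ and

$$s_i=\sum_{z\ne o,i}\big(|1-F_i(o,z)|+|1-F_i(z,o)|\big).$$

By (2.1), row $o$ and column $o$ of $F_i$ each sum to at most $n-2$. This gives $a_i+b_i\le s_i$. Balance at $i$ gives $\sum_{z\ne o,i}F_i(z,i)\ge b_i-a_i$, and these entries vanish in $q_i$. Therefore

$$A\ge\|F_i-q_i/\delta\|\ge s_i+a_i+(1-b_i)+(b_i-a_i)=1+s_i.$$

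In particular, $A\ge1$.

For $i\ne j$ we have $\|q_i-q_j\|=2\delta$. Keeping only four entries of $F_i-F_j$ gives

$$2L\ge\big(F_i(o,j)+F_i(j,o)-a_j-b_j\big)+\big(F_j(o,i)+F_j(i,o)-a_i-b_i\big).$$

For fixed $i$, the average of $F_i(o,j)+F_i(j,o)$ over $j\ne o,i$ is at least $2-s_i/(n-2)$. Averaging over all ordered pairs and using $a_i+b_i\le s_i\le A-1$ proves (b).

For (c), we let two states with full rows start proposing each other. This changes four entries of the input. If the output follows, it must make room at both states, which costs six. To prevent $P$ from singling out this pair, we hide it in a random reversible background. Averaging a projection over translations of its range is an idea of Lindenstrauss (1964).

We may assume $L<\infty$ and $n\ge8$. Let $V$ consist of $m=\lfloor n/2\rfloor$ states of least mass. Choose an injection $y\mapsto y^*$ from $V$ into its complement, so that $\pi(y^*)\ge\pi(y)$. For each pair $f=\{y,z\}\subset V$, put

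$$B_f=[yz]-[yy^*]-[zz^*].$$

Let $\eta=\min_x\pi(x)/(3m)$ and $0<\delta<\eta$. Given numbers $h_f\in[\eta,3\eta]$ and a set $Y\subset V$, define

$$q(h,Y)=\sum_{y\in V}\pi(y)[yy^*]+\sum_fh_fB_f+\delta\sum_{y\in Y}e_{y^*y}.$$

This array is nonnegative. Row $y$ sums to $\pi(y)$ and row $y^*$ sums to at most $\pi(y)-\eta+\delta$, so it is a flow. The flow $q(h,\emptyset)$ is symmetric and hence fixed by $P$. It follows that

$$u(h,Y)=\delta^{-1}\big(P(q(h,Y))-q(h,\emptyset)\big)$$

has norm at most $L|Y|$. By (2.1), its row and column sums at every state of $V$ are nonpositive. Now take the $h_f$ independent and uniform on $[\eta,2\eta]$. The mean $U(Y)=E\,u(h,Y)$ has the same two properties.

Let $f=\{y,z\}$ be disjoint from $Y$, and obtain $h'$ from $h$ by adding $\delta$ to $h_f$. Then

$$q(h',Y\cup f)-q(h,Y)=\delta\,(e_{yz}+e_{zy}-e_{yy^*}-e_{zz^*}),$$

and so

$$\|B_f+u(h',Y\cup f)-u(h,Y)\|\le4L.$$

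The densities of $h$ and $h'$ are at $L^1$ distance $2\delta/\eta$. Taking expectations gives

$$\|B_f+U(Y\cup f)-U(Y)\|\le4L+2Lm\delta/\eta.\tag{2.3}$$

Apply to the array in (2.3) the linear functional

$$\Lambda_f(v)=3\big(v(y,z)+v(z,y)\big)-\sum_{x\in f}\big(v(x,\cdot)+v(\cdot,x)\big).$$

Its coefficients are $1$ at $(y,z)$ and $(z,y)$, $-1$ at entries with exactly one index in $f$, and $0$ elsewhere. Thus $\Lambda_f(v)\le\|v\|$ and $\Lambda_f(B_f)=6$, so

$$6+\Lambda_f(U(Y\cup f))-\Lambda_f(U(Y))\le4L+2Lm\delta/\eta.\tag{2.4}$$

Choose $Y$ uniformly among the $k$-element subsets of $V$, where $k=\lfloor\sqrt m\rfloor$. Then choose $f$ uniformly among the pairs in $V\setminus Y$. Given $W=Y\cup f$, the pair $f$ is uniform in $W$. Since the row and column sums of $U(W)$ on $V$ are nonpositive,

$$E\,\Lambda_f(U(W))\ge-\frac{3L(k+2)}{\binom{k+2}2}=-\frac{6L}{k+1}.$$

Given $Y$, any fixed entry has an index in $f$ with probability at most $4/(m-k)$. Hence

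$$E\,\Lambda_f(U(Y))\le\frac{4Lk}{m-k}.$$

Average (2.4) and let $\delta\to0$. Since $m\ge4$, we have $k\le m/2$, and therefore

$$6\le L\Big(4+\frac6{k+1}+\frac{4k}{m-k}\Big)\le L\Big(4+\frac{14}{\sqrt m}\Big).$$

This yields $L\ge\frac32-\frac{21}{4\sqrt m}$. Finally, $m\ge4n/9$ gives (c). □

## 3. BUILDING A STEADIER ALGORITHM

The Metropolis map responds fully to the smaller of $q(x,y)$ and $q(y,x)$ and ignores the larger. This suggests sharing the response between them. Put

$$q^-=\min(q,q^T),\qquad q^+=\max(q,q^T),$$

entrywise, so that $M(q)=q^-$. Sorting two pairs of numbers does not increase their $\ell^1$ distance. For any flows $q$ and $\tilde q$, this gives

$$\|q^--\tilde q^-\|+\|q^+-\tilde q^+\|\le2\|q-\tilde q\|.\tag{3.1}$$

The array $q^+$ is symmetric, but its rows may be too large, so it must be trimmed. For a nonnegative symmetric array $w$, define

$$\gamma(x)=\min\Big(1,\frac{\pi(x)}{w(x,\cdot)}\Big),\qquad \rho(w)(x,y)=w(x,y)\min(\gamma(x),\gamma(y)),$$

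with $\gamma(x)=1$ for a zero row. Then $\rho(w)$ is a reversible flow, equal to $w$ if $w$ was already a flow. Since $1-\min(\gamma(x),\gamma(y))\le(1-\gamma(x))+(1-\gamma(y))$,

$$\|w-\rho(w)\|\le2\sum_x\big(w(x,\cdot)-\pi(x)\big)_+.\tag{3.2}$$

Trimming is itself fairly stable:

$$\|\rho(w)-\rho(w')\|\le3\|w-w'\|.\tag{3.3}$$

To see this, first suppose $w\le w'$, so that $\gamma'\le\gamma$. The $(x,y)$ entries of $\rho(w)$ and $\rho(w')$ differ by at most

$$(w'-w)(x,y)+w(x,y)\big(\gamma(x)-\gamma'(x)+\gamma(y)-\gamma'(y)\big).$$

Moreover, $w(x,\cdot)\gamma(x)=\min(w(x,\cdot),\pi(x))\le w'(x,\cdot)\gamma'(x)$. Consequently

$$w(x,\cdot)\big(\gamma(x)-\gamma'(x)\big)\le w'(x,\cdot)-w(x,\cdot).$$

Summing proves (3.3) in this case. In general, compare both $w$ and $w'$ with $\min(w,w')$.

Now mix $q^-$ and $\rho(q^+)$ with weights $1-\theta$ and $\theta$. By (3.1) and (3.3), the mixture has Lipschitz constant at most $2\max(1-\theta,3\theta)$. This bound is smallest at $\theta=\frac14$.

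It remains to see how far the mixture is from $q$. Write $\Delta=d(q,R(\pi))$, so that $\|q-q^-\|=\|q^+-q\|=\Delta$. Since $q(x,\cdot)\le\pi(x)$, (3.2) gives $\|q^+-\rho(q^+)\|\le2\Delta$. The distance is therefore at most $(1-\theta)\Delta+3\theta\Delta$. We have proved the following.

**PROPOSITION 3.1.** *For $0\le\theta\le\frac14$, the map*

$$P_\theta(q)=(1-\theta)\,q^-+\theta\,\rho(q^+)$$

*is a correction with values in $R(\pi)$. It satisfies $A(P_\theta)\le1+2\theta$ and $L(P_\theta)\le2-2\theta$.*

**REMARK 3.1.** The resulting chain can be run using only ratios of $\pi$. For $y\ne x$, put

$$K^+(x,y)=\max\Big(K(x,y),\frac{\pi(y)}{\pi(x)}K(y,x)\Big),\qquad Z(x)=\max\Big(1,\sum_{y\ne x}K^+(x,y)\Big).$$

With probability $1-\theta$, take a Metropolis step. Otherwise, propose $y$ with probability $K^+(x,y)/Z(x)$ and accept it with probability $\min(1,Z(x)/Z(y))$. A step of the second kind requires sums over the neighbors of $x$ and $y$.

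**REMARK 3.2.** The ingredients have earlier sources. The maximum $K^+$ was studied by Choi (2020). For symmetric $K$ with zero diagonal, the second kind of step is the locally balanced informed sampler of Zanella (2020), with balancing function $\max(1,t)$. Inequality (3.3) is a weighted analogue of the 3-Lipschitz projection onto bounded-degree graphs of Blocki et al. (2013, Claim 13).

**REMARK 3.3.** Since $P_{1/4}(q)\ge\frac34M(q)$, comparison of Dirichlet forms shows that the new chain has at least three quarters of the Metropolis spectral gap. It also retains every move of $K$ with positive probability, so it is irreducible whenever $K$ is.

## 4. STRONGER METRICS

For $1\le p\le\infty$, let $d_p(K,K')$ be the $L^p(\pi)$ norm of the function

$$x\longmapsto\sum_{y\ne x}|K(x,y)-K'(x,y)|.$$

Thus $d_1=d$, while $d_\infty$ is within a factor 2 of the largest total variation distance between corresponding rows. The displayed function is at most 2, and $d\le d_p$. For finite $p$, the bound $L(M)\le2$ gives

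$$d_p(M(K),M(K'))\le\big(2^{p-1}d(M(K),M(K'))\big)^{1/p}\le2\,d_p(K,K')^{1/p}.\tag{4.1}$$

This estimate looks wasteful, but no correction improves its order. We prove this for a larger class of maps. For $0<c\le1$, call $P$ a *$c$-correction* if $\pi$ is stationary for every $P(K)$ and $P(N)\ge cN$ entrywise for every $N\in R(\pi)$. Barker's rule and the lazy Metropolis algorithm are examples with $c=\frac12$. Some such condition is needed to exclude constant maps.

**THEOREM 2.** *Fix $1\le p\le\infty$ and $0<c\le1$. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(t)\to0$ as $t\to0$. Suppose that every finite $(\mathbf X,\pi)$ admits a $c$-correction satisfying*

$$d_p(P(K),P(K'))\le\omega\big(d_p(K,K')\big)\qquad\text{for all }K,K'.\tag{4.2}$$

*Then $p<\infty$ and*

$$\liminf_{t\to0}\ \omega(t)/t^{1/p}>0.$$

**REMARK 4.1.** Among the metrics $d_p$, the metric (1.2) is therefore the only one in which corrections can have a Lipschitz constant independent of the state space.

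**REMARK 4.2.** For $p=\infty$, the jump in the modulus can be made small, although it cannot be removed. Given $\varepsilon>0$, let $N$ be a $d_\infty$-nearest reversible chain to $K$. Put $t=\min(1,d_\infty(K,N)/\varepsilon)$ and $P(K)=(1-t)N+tI$. If a second chain $K'$ has $t'\ge t$, then

$$P(K)-P(K')=(1-t')(N-N')+(t'-t)(N-I).$$

Hence $d_\infty(P(K),P(K'))\le2\varepsilon+(1+1/\varepsilon)\,d_\infty(K,K')$ on every finite space.

**PROOF OF THEOREM 2.** We construct a nearly reversible chain in which a few states receive too many proposals. A correction must treat some of these proposals differently from ordinary ones. Two approximate symmetries of the chain limit its ability to do so.

Fix an integer $b\ge2/c$, and then an integer $\ell\ge2$ with

$$2(b+1)\,\omega(1/\ell)\le c/4.\tag{4.3}$$

Let $r$ and $m$ be arbitrary positive integers. The state space has two parts. The *sites* are the triples

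$$x=(i,s,a),\qquad 1\le i\le r,\quad s\in\mathbb Z_b,\quad 1\le a\le m.$$

The *links* are all triples $e=(z,\kappa,j)$ of the following kind. The function $z$ assigns a value in $\{1,\dots,m\}$ to each pair $(i,s)$, the vector $\kappa$ belongs to $\mathbb Z_b^r$, and $j\in\{1,\dots,\ell\}$ is a *label*. Say that $x$ and $e$ are *adjacent* if $z(i,s)=a$. Say that they are *partners* if, in addition, $\kappa_i=s$.

Let $T$ be the number of links. Each link has $br$ adjacent sites, of which $r$ are partners. Each site has $D=T/m$ adjacent links, including $D/(b\ell)$ partners with each label. Two distinct sites have at most $D/m$ adjacent links in common. Define a probability distribution by

$$\pi(x)=\frac1{(b+1)rm},\qquad\pi(e)=\frac1{(b+1)T}.$$

Let $N(x,e)=1/D$ and $N(e,x)=1/r$ for partners, with all other off-diagonal entries zero. This chain is reversible because $\pi(x)/D=\pi(e)/r$. Obtain $K$ from $N$ by setting $K(x,e)=1/D$ for *all* adjacent pairs in which $e$ has label 1. Then $K$ is stochastic and $d_p(K,N)\le1/\ell$.

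For a permutation $g$ preserving $\pi$ and a matrix $J$, write $J^g(y,y')=J(gy,gy')$. Replace $P(J)$ by the average of $P(J^g)^{g^{-1}}$ over all such $g$. The new map is a $c$-correction, and it satisfies (4.2) by convexity of $d_p$. We may thus assume

$$P(J^g)=P(J)^g\qquad\text{for all }J\text{ and }g.\tag{4.4}$$

The chain $K$ is unchanged by the following relabelings, applied to sites and links together: permuting the indices $i$; permuting the values of $s$ for one $i$; permuting the values of $a$ for one $(i,s)$; and permuting the labels $2,\dots,\ell$. The group they generate is transitive on each of the three classes of pairs below. By (4.4), there are nonnegative numbers $u,v,w$ such that

$$D\cdot P(K)(x,e)=\begin{cases}u&\text{for partners with label other than 1},\\ v&\text{for partners with label 1},\\ w&\text{for adjacent nonpartners with label 1}.\end{cases}$$

Under $P(K)$, the flow into a link $e$ is at most $\pi(e)$. For label 1 this gives $v+(b-1)w\le1$, so $\min(v,w)\le1/b\le c/2$.

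On the first class of pairs, $P(N)(x,e)\ge c/D$. The sum of $\pi(x)/D$ over this class is $(1-1/\ell)/(b+1)$. Hence

$$\frac{c-u}{2(b+1)}\le d(P(K),P(N))\le\omega(1/\ell),$$

and (4.3) gives $u\ge3c/4$. It follows that

$$|u-v|+|v-w|\ge c/4.\tag{4.5}$$

We now bound the two terms on the left. Put $\psi(t)=\omega(t)/t^{1/p}$, with $1/\infty=0$.

Let $\sigma$ add 1 to $\kappa_1$ in every link of label 1 and fix all other states. Adjacency does not depend on $\kappa$, so $K^\sigma$ and $K$ have the same site rows. In a link row, at most one partner is replaced. Thus $d_p(K,K^\sigma)\le2/r$.

On the other hand, let $x$ be a site with $i=1$. Each of its $D/(b\ell)$ partners of label 1 is carried by $\sigma$ to an adjacent nonpartner. Row $x$ of $P(K)^\sigma$ therefore differs from row $x$ of $P(K)$ by at least $|v-w|/(b\ell)$. These sites have total mass at least $1/(2r)$. By (4.2) and (4.4),

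$$|v-w|\le b\ell\,(2r)^{1/p}\,\omega(2/r)\le4b\ell\,\psi(2/r).\tag{4.6}$$

Next fix a site $x_0$. Let $\tau$ exchange the labels 1 and 2 in all links that are partners of $x_0$ and fix all other states. The link rows of $K^\tau$ and $K$ agree. A site row $x$ can change only at links that are partners of $x_0$ and adjacent nonpartners of $x$. There are none if $x=x_0$, and at most $D/m$ otherwise. Thus $d_p(K,K^\tau)\le1/m$.

Row $x_0$ of $P(K)^\tau$ differs from row $x_0$ of $P(K)$ by at least $|u-v|/(b\ell)$. Consequently

$$|u-v|\le b\ell\,\big((b+1)rm\big)^{1/p}\omega(1/m)\le b(b+1)\ell r\,\psi(1/m).\tag{4.7}$$

Combining (4.5)–(4.7), we obtain

$$c/4\le4b\ell\,\psi(2/r)+b(b+1)\ell r\,\psi(1/m)\qquad\text{for all }r,m\ge1.\tag{4.8}$$

Suppose $\liminf_{t\to0}\psi(t)=0$. For $t\le1$ and $k=\lceil1/t\rceil$, monotonicity of $\omega$ gives $\psi(1/k)\le2\psi(t)$. We can therefore choose an even $r$ making the first term of (4.8) less than $c/8$, and then choose $m$ making the second less than $c/8$. This is a contradiction, so $\liminf_{t\to0}\psi(t)>0$. For $p=\infty$ we would have $\psi(t)=\omega(t)\to0$, so that case cannot occur. □

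## 5. SPACES WITHOUT ATOMS

On a continuous space the error terms disappear. Let $\mathbf X$ be a complete separable metric space with a $\sigma$-finite Borel measure $\mu$ having no atoms, and let $\pi$ be a positive probability density. Consider all kernels of the form

$$K(x,dy)=k(x,y)\mu(dy)+a(x)\delta_x(dy).$$

Define $d_p$ as the $L^p(\pi)$ norm of $\int|k(x,y)-k'(x,y)|\,\mu(dy)$, and identify kernels at distance zero. Corrections and $c$-corrections are maps of this class of kernels into itself, defined as before.

**THEOREM 3.** *On such a space the following hold.*

(a) *For real numbers $A$ and $L$, a correction with $A(P)\le A$ and $L(P)\le L$ exists if and only if $A\ge1$, $L\ge\frac32$ and $A+L\ge3$.*

(b) *For $p<\infty$, the Metropolis map satisfies (4.1), and no $c$-correction has modulus of continuity $o(t^{1/p})$ in $d_p$.*

(c) *No $c$-correction is uniformly continuous in $d_\infty$.*

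**REMARK 5.1.** By (c), for every $c$-correction there is a sequence of base kernels with $d_\infty(K_t,K_{t+1})\to0$ for which $d_\infty(P(K_t),P(K_{t+1}))$ does not tend to zero. Indeed, take pairs of kernels witnessing the failure of uniform continuity, and join consecutive pairs along line segments in ever smaller steps. Thus, whichever $c$-correction is used, diminishing adaptation of the proposals implies diminishing adaptation of the sampler only under further assumptions on the proposals.

**PROOF OF THEOREM 3.** The arguments of Section 3 and the derivation of (4.1) apply with integrals in place of sums. Taking $\theta=\min(\frac14,\frac{A-1}2)$ proves existence in (a).

For the remaining assertions, let $\pi_0$ be any positive distribution on a finite set. Since there are no atoms, $\mathbf X$ can be partitioned into sets $C_i$ of probability $\pi_0(i)$. Lift a finite chain $J$ to the kernel $\iota J$ with density

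$$J(i,j)\,\pi(y)/\pi_0(j),\qquad x\in C_i,\ y\in C_j,\ i\ne j,$$

placing the remaining mass at $x$. In the other direction, send a kernel $K$ to the matrix

$$(\lambda K)(i,j)=\frac1{\pi_0(i)}\int_{C_i}K(x,C_j)\,\pi(x)\,\mu(dx).$$

The map $\iota$ preserves every $d_p$ and preserves reversibility. By Jensen's inequality, $\lambda$ does not increase $d_p$. It also preserves stationarity and inequalities of the form $K\ge cK'$, and $\lambda\iota$ is the identity.

Hence, if $P$ is a correction or a $c$-correction on $\mathbf X$, then $\lambda P\iota$ is one for $\pi_0$. Its constants $A$ and $L$ and its modulus of continuity are no larger than those of $P$. Theorem 1, with $n\to\infty$, now gives necessity in (a). Since $\pi_0$ was arbitrary, Theorem 2 gives (b) and (c). □
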